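# Relative-Error Agnostic Sample Compression of Size Polynomial in the Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, and Wang (2026) proved that agnostic compression for bounded squared loss with additive error $\alpha$ can require size $\Omega(\log(1/\alpha))$ in dimension one. We show that this cost, and the need for boundedness, disappear once a factor $1+\varepsilon$ is allowed in front of the optimal loss. Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ have fat-shattering dimension at most $d$ at scale $\gamma\ge0$, where scale zero means pseudo-dimension. We construct a scheme whose root-mean-square error on every finite sample is at most $1+\varepsilon$ times the best in $\mathcal F$, plus $13\gamma$. It retains $\widetilde O(d^3)$ original observations and uses $\widetilde O(d^3)+O(d\log(1/\varepsilon))$ bits. The last term is optimal. For finite pseudo-dimension the guarantee holds residual by residual: for any $f\in\mathcal F$, a code of this size yields $\hat f$ with $|\hat f(x_i)-y_i|\le(1+\varepsilon)|f(x_i)-y_i|$ at every sample position. In the bounded additive problem, $\widetilde O(d^2)$ observations suffice, with no further dependence on accuracy.

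## 1 Introduction

An agnostic compression scheme describes a good predictor by a few of the observed examples and a short bit string. For squared loss, a description of bounded size cannot match the best empirical loss exactly (David et al., 2016). The general positive results therefore bound the functions and labels and accept an additive error $\alpha$. In that setting, Attias et al. (2024) asked whether the fat-shattering dimension $d$ at scale proportional to $\alpha$ controls the size. Zhang et al. (2026) obtained size $O(d\log^3(2/\alpha))$ and proved that no bound in terms of $d$ alone is possible.

Their lower bound uses noisy samples whose optimal loss must be matched to many digits. This suggests measuring the error relative to the optimum, as is usual in numerical least squares. Such a guarantee needs no unit of measurement, improves as the noise decreases, and becomes exact on realizable data.

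It cannot be obtained by approximating an optimal function, which is how the earlier general schemes work. Consider the class $f_t(x_1)=t$, $f_t(x_2)=1/t$ for $t>0$, which has pseudo-dimension one. On $m$ copies of $(x_1,0)$ and one copy of $(x_2,0)$, the optimal predictions are $m^{-1/4}$ and $m^{1/4}$. No code of bounded size determines even their order of magnitude. We show how to compete with a function whose residuals cannot be described.

### 1.1 Main Results

*A relative-error compression bound.* For $S=((x_i,y_i))_{i=1}^m$, put
$$L_2(f,S)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad \operatorname{opt}(S)=\inf_{f\in\mathcal F}L_2(f,S).$$
A code consists of a subsequence $S'$ of $S$ and a bit string $B$. We write $\operatorname{fat}(\mathcal F,0)$ for the pseudo-dimension and $\ell=\ln(ed)$. All implied constants are universal.

**Theorem 1 (Relative-error compression).** *Let $\varnothing\ne\mathcal F\subseteq\mathbb R^{\mathcal X}$, $\gamma\ge0$, and $0<\varepsilon\le1$. Let $d\ge1$ be an integer with $\operatorname{fat}(\mathcal F,\gamma)\le d$. There is a deterministic scheme whose reconstruction $\hat f$ satisfies, for every $m\ge1$ and $S\in(\mathcal X\times\mathbb R)^m$,*
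$$\sqrt{L_2(\hat f,S)}\le(1+\varepsilon)\sqrt{\operatorname{opt}(S)}+13\gamma,$$
$$|S'|=O(d^3\ell^6),\qquad |B|=O\big(d^3\ell^7+d\ln(1/\varepsilon)\big).$$

At $\gamma=0$, this is a purely multiplicative scheme for every class of finite pseudo-dimension. It reconstructs realizable samples exactly, so it contains polynomial-size compression of binary VC classes, first proved by Cai et al. (2026).

Replacing $\varepsilon$ by $\varepsilon/7$ and taking $\gamma=\sqrt{\varepsilon\alpha}/37$ gives
$$L_2(\hat f,S)\le(1+\varepsilon)\operatorname{opt}(S)+\alpha .$$
For fixed $\varepsilon$, the total size is polynomial in the primal dimension at scale proportional to $\sqrt\alpha$ and has no other dependence on $\alpha$.

*Control of every residual.* Theorem 1 follows from a statement that mentions no loss function.

**Theorem 2 (Residual-wise compression).** *Under the hypotheses of Theorem 1, let $0<\beta\le1$ and $M=d^3\ell^6+d\ell^2\ln(2/\beta)$. There is a reconstruction map with the following property. For every sample $S$ and every $f\in\mathcal F$, some code with $|S'|=O(M)$ and $|B|=O(M\ln(eM)+d\ln(1/\varepsilon))$ yields $\hat f$ such that*
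$$|\hat f(x_i)-y_i|\le(1+\varepsilon)\,|f(x_i)-y_i|+e_i\qquad(i=1,\dots,m).$$
*Here $0\le e_i\le D\gamma$ for all $i$, where $D=O(d^2\ell^4)$ depends only on $d$. Moreover, $e_i\le12\gamma$ for all but $\beta m$ positions.*

When $\gamma=0$, every $e_i$ vanishes. The residuals of $f$ may span arbitrarily many orders of magnitude, and none grows by more than a factor $1+\varepsilon$.

*The bounded additive problem.* One stage of the construction removes the accuracy factor from the number of observations in the setting of Zhang et al. (2026).

**Corollary 3.** *Let $\varnothing\ne\mathcal F\subseteq[0,1]^{\mathcal X}$, $0<\alpha\le1$, and $d=\max\{1,\operatorname{fat}(\mathcal F,\alpha/16)\}<\infty$. For labels in $[0,1]$, there is a scheme with $L_2(\hat f,S)\le\operatorname{opt}(S)+\alpha$, $|S'|=O(d^2\ell^4)$, and $|B|=O(d^2\ell^5+d\ln(1/\alpha))$.*

*Necessary costs.* Section 5 shows that the term $d\ln(1/\varepsilon)$ is unavoidable. For convex classes it also gives a converse to Theorem 1, up to a polynomial in the dimension and a constant in the scale.

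### 1.2 Proof Overview

The first task is to describe a finite list of functions such that, at each sample position, some member does as well as $f$. We treat observations as voters who rank functions by residual. A sample of $\widetilde O(d)$ voters elects a constant number of functions, one of which does as well as $f$ on a constant fraction of the positions. The election uses only comparisons, so it needs no scale.

Minimax then gives a mixture of elected functions that succeeds with constant probability at every position. Sparsifying this mixture by sampling would cost the dual dimension. We instead adapt the method of Cai et al. (2026), in which a few threshold tests specify exponentially many functions. The natural thresholds are the residuals of $f$, which we cannot describe. We replace each by the residual of an elected function, which $\widetilde O(d)$ observations describe exactly.

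The decoder must still choose a prediction without seeing the label. At each input, we subdivide the gaps between the listed values and encode which piece contains the value of $f$. If that value is very close to a listed value, the listed value is a safe prediction. Otherwise the residual of $f$ is large compared with the piece, and any point of the piece is safe.

## 2 Related Work

*Binary compression.* Littlestone and Warmuth (1986) introduced sample compression. Moran and Yehudayoff (2016) obtained size exponential in the VC dimension by applying minimax to weak learners, a step we also use. Cai et al. (2026) obtained $O(d^2\log^2d)$, and Hanneke and Shaeiri (2026) describe subsequent improvements to $O(d^2)$. The ordered representatives, the symmetric game, and the entropy increment in our Proposition 8 are due to Cai et al. We start their process from a mixture and add a margin that makes it work under a fat-shattering hypothesis.

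*Regression compression.* The general schemes of Hanneke et al. (2019), Attias et al. (2024), and Aiyer et al. (2026) treat bounded classes and involve the dual dimension. Zhang et al. (2026) remove that dimension by allowing a small exceptional set, as our last median step does. Attias et al. (2025) reduce additive compression of bounded classes of finite pseudo-dimension to the binary case. None of these results gives a relative-error guarantee for squared loss.

*Relative error.* Such guarantees are standard for linear least squares (Drineas et al., 2006; Dereziński and Warmuth, 2018). The coresets of Feldman and Langberg (2011) go beyond linear classes, but they carry real weights and require bounded total sensitivity, which finite pseudo-dimension does not imply. To our knowledge, no relative-error scheme of bounded size was known for squared loss and general classes of finite pseudo-dimension.

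*Elections.* Our Lemma 9 rests on maximal lotteries (Fishburn, 1984). For finitely many candidates, it is a case of the approximate domination theorems of Charikar et al. (2025) and Bourneuf et al. (2025). We include its short proof, together with the compactness argument needed here.

## 3 Setting and Shared Choices

**Definition 4 (Compression model).** A code for $S$ is a pair $(S',B)$, where $S'$ is a subsequence of $S$ with its original labels and $B$ is a finite bit string. Its size is $|S'|+|B|$. A reconstruction map sends codes to functions $\mathcal X\to\mathbb R$. It may depend on $\mathcal F$ and the numerical parameters, but not on $S$ or $m$. No computability is required.

**Definition 5 (Fat-shattering dimension).** For $t>0$, the points $x_1,\dots,x_n$ are $t$-shattered if there are reals $c_j$ such that each $\sigma\in\{-1,1\}^n$ has a witness $f\in\mathcal F$ with $\sigma_j(f(x_j)-c_j)\ge t$ for all $j$. The supremum of such $n$ is $\operatorname{fat}(\mathcal F,t)$. The pseudo-dimension is $\operatorname{fat}(\mathcal F,0)=\sup_{t>0}\operatorname{fat}(\mathcal F,t)$.

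Let $\mathcal H$ be the closure of $\mathcal F$ in the compact space $[-\infty,\infty]^{\mathcal X}$, and fix a well-order $\prec$ on $\mathcal H$. A *comparator* is an $f\in\mathcal H$ that is finite on the sample inputs. Its residuals are $r_i=|f(x_i)-y_i|$. We prove Theorem 2 for every comparator.

*Tests.* Put $\tau=2\gamma$. A *test* is a triple $z=(x,a,b)$ with $-\infty\le a\le b\le\infty$. For an integer $\theta\ge0$, its *widening* is $z^\theta=(x,a-\theta\tau,b+\theta\tau)$. A function $h$ *passes* $z$ if $a\le h(x)\le b$. It *fails* $z$ if it does not pass $z^1$. Otherwise it is *undecided* on $z$. We only use tests whose interval contains a real number.

**Lemma 6 (Few patterns).** *There is a universal $C_0$ such that the following holds with $N(n)=\exp(C_0d\ln^2(en))$. For any $n\ge1$ tests, there is a family of at most $N(n)$ subsets of $[n]$ in which every $h\in\mathcal H$ has a member that contains all tests $h$ fails and none that $h$ passes.*

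**Lemma 7 (Sampling).** *There is a universal $C_1$ such that the following holds for $0<\xi<1$. Draw $n(\xi)=\lceil C_1\xi^{-1}d\ln^2(ed/\xi)\rceil$ independent tests from a finitely supported distribution $P$, and let $\widehat P$ be their empirical distribution. With probability at least $0.99$, every $h\in\mathcal H$ satisfies*
$$P(h\text{ fails})\le\tfrac98\,\widehat P(h\text{ does not pass})+\xi .$$

*Constants.* Let $R$ be the least positive integer with
$$R/256>\ln(R+1)+\ln N(128R^2).\tag{1}$$
Put
$$\delta=\frac1{32R},\quad w=128R^2+n(\delta/8),\quad K=2^{13}w,\quad s=n(1/20),\quad T=\lceil5\ln(2/\beta)\rceil .$$
Then $R$, $s$, and $\ln N(w)$ are $O(d\ell^2)$, while $w$ and $K$ are $O(d^2\ell^4)$.

*References to the sample.* We describe codes as sequences of references to observations, followed by further bits. To store $n$ references, retain the distinct referenced positions and record the index in $S'$ of each reference. This costs at most $n$ observations and $O(n\ln(en))$ bits, including the field lengths. Malformed codes decode to zero.

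## 4 The Construction, Stage by Stage

### 4.1 Specify a Large Pool by a Few Tests

Let $W$ be a finite sequence of tests. Among the functions that are undecided on no test of $W$, group together those that pass the same tests. Call these groups the *cells* of $W$, and let $\operatorname{Pool}(W)$ consist of the $\prec$-least member of each cell. Lemma 6 gives $|\operatorname{Pool}(W)|\le N(w)$ whenever $|W|\le w$.

**Proposition 8 (A pool replaces a mixture).** *Let $A$ be a nonempty finite set of tests. Let $\lambda$ be a finitely supported distribution on $\mathcal H$ under which each $z\in A$ is passed with probability at least $\phi$. There is a sequence $W$ of at most $w$ tests $z^\theta$, with $z\in A$ and $0\le\theta<K$, and a distribution $\nu$ on $\operatorname{Pool}(W)$ such that*
$$\nu\{h:h\text{ passes }z^K\}\ge\phi-\tfrac18\qquad(z\in A).$$

The proof moves mass toward the beginning of each cell while nearly preserving the passing probabilities. Either most mass settles on functions that can be made least in their cells, or a few more tests increase the entropy of the partition. Lemma 6 limits the number of increases. Random widenings keep the undecided mass small.

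### 4.2 Find a Candidate at the Scale of Each Residual

**Lemma 9 (Sixty candidates).** *For every tuple $J$ of $s$ labeled observations there are $h_{J,1},\dots,h_{J,60}\in\mathcal H$ with the following property. For every $f\in\mathcal H$, some $h_{J,k}$ satisfies $|h_{J,k}(x)-y|\le|f(x)-y|$ on at least $s/3$ entries $(x,y)$ of $J$.*

We fix these functions in advance for every $J$. Now fix a sample and a comparator $f$.

**Proposition 10 (A list that matches every residual).** *At most $(w+T)(s+1)$ references and $O((w+T)\ln K)$ further bits specify a list $\mathcal L\subseteq\mathcal H$ of size at most $N(w)+T$ such that*
$$\min_{h\in\mathcal L}|h(x_i)-y_i|\le r_i+e_i'\qquad(i\in[m]).$$
*Here $0\le e_i'\le(K+1)\tau$ for all $i$, and $e_i'\le\tau$ for all but $\beta m/2$ positions.*

At position $i$, we take the largest residual of an elected function that does not exceed $r_i+\tau$. The same elected functions lie below this number as below $r_i+\tau$. Unlike $r_i$, it is determined by $s+1$ observations and six bits.

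### 4.3 Locate the Comparator on a Known Grid

Suppose the decoder knows, for each $x$, a nonempty set $\Gamma(x)\subset\mathbb R$ of size at most $G$. Let $a_i<f(x_i)\le b_i$ be consecutive elements of $\Gamma(x_i)\cup\{\pm\infty\}$.

**Proposition 11 (Location).** *Put $n=w+5\ln N(w)+Ts$. At most $n$ references and $O(n\ln K+d\ln(2nG))$ further bits specify $g:\mathcal X\to[-\infty,\infty]$ such that*
$$a_i-e_i''\le g(x_i)\le b_i+e_i''\qquad(i\in[m]).$$
*Here $0\le e_i''\le(2K+1)\tau$ for all $i$, and $e_i''\le2\tau$ for all but $\beta m/2$ positions.*

A weighted median over a pool gives the bound at every position. A median of $T$ weak functions gives the sharper bound at most positions. The grid size affects only the number of bits.

### 4.4 Round toward a Nearby Candidate

Put $\eta=\varepsilon/12$ and $Q=\lceil48/\varepsilon^2\rceil$. Let $\Lambda\subset\mathbb R$ be finite and nonempty. Form a grid $\Gamma_\Lambda$ by dividing each gap of $\Lambda$ into $Q$ equal pieces.

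Define $\Phi_\Lambda:[-\infty,\infty]\to\mathbb R$ as follows. Outside $[\min\Lambda,\max\Lambda]$ it equals the nearer endpoint, and it fixes $\Lambda$. On a gap $[a,b]$ of length $\Delta$, it equals $a$ on $[a,a+\eta\Delta]$, the identity on $[a+2\eta\Delta,b-2\eta\Delta]$, and $b$ on $[b-\eta\Delta,b]$. It is linear on the two remaining intervals. Thus $\Phi_\Lambda$ is $2$-Lipschitz.

**Proposition 12 (Rounding without the label).** *Suppose $[y-\rho,y+\rho]$ contains both a number $v$ and an element of $\Lambda$. Suppose also that $v$ and $v'$ lie in one closed interval between consecutive elements of $\Gamma_\Lambda\cup\{\pm\infty\}$. Then $|\Phi_\Lambda(v')-y|\le(1+\varepsilon)\rho$.*

The map $\Phi_\Lambda$ depends on neither $y$ nor $\rho$. One prediction therefore serves all the labels attached to a repeated input.

### 4.5 Combine the Stages

*Proof of Theorem 2.* Encode the list of Proposition 10. Let $\Lambda(x)$ consist of zero and the finite values $h(x)$ with $h\in\mathcal L$. Apply Proposition 11 with $\Gamma(x)=\Gamma_{\Lambda(x)}$, and output
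$$\hat f(x)=\Phi_{\Lambda(x)}(g(x)).$$

At position $i$, let $v'$ be $g(x_i)$ clipped to $[a_i,b_i]$. Proposition 12 applies with $v=f(x_i)$ and $\rho=r_i+e_i'$. Together with the Lipschitz bound, it gives
$$|\hat f(x_i)-y_i|\le(1+\varepsilon)(r_i+e_i')+2e_i''\le(1+\varepsilon)r_i+2e_i'+2e_i''.$$
The additive term is at most $6\tau=12\gamma$ outside a set of at most $\beta m$ positions. It is always at most $(6K+4)\tau\le D\gamma$, where $D=20K$.

The two stages use $O(M)$ references. The grid size satisfies $G\le Q(N(w)+T+1)$, so
$$d\ln G=O\big(d\ln(2/\varepsilon)+d^2\ell^2+d\ln T\big).$$
Adding the bits that store the references gives the stated size. ∎

*Proof of Theorem 1.* The map $L_2(\cdot,S):\mathcal H\to[0,\infty]$ is continuous. By compactness, some comparator attains $\operatorname{opt}(S)$. Apply Theorem 2 to it with $\beta=D^{-2}$. The root mean square of the $e_i$ is at most $12\gamma+\sqrt\beta D\gamma=13\gamma$, and the triangle inequality gives the loss bound. Since $\ln(2/\beta)=O(\ell)$, the size is as stated. The compressor returns the lexicographically first choice of positions and bits that meets these bounds. ∎

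## 5 Two Unavoidable Costs

**Theorem 13 (Lower bounds).** *Consider a scheme of size at most $k$ that guarantees $\sqrt{L_2(\hat f,S)}\le A\sqrt{\operatorname{opt}(S)}+\alpha$ on all samples, where $A$ and $\alpha\ge0$ are finite.*

*(a) If $\mathcal F=\mathbb R^{[d]}$ and $A=1+\varepsilon$ with $0<\varepsilon\le1/4$, then $k\ge\frac d4\log_2(1/\varepsilon)-4d$.**(b) If $\mathcal F$ is convex, then $k\ge(\operatorname{fat}(\mathcal F,4\alpha)-3)/20$.*

The class in (a) has dimension $d$ at every scale. The argument extends the count of empirical means by Zhang et al. (2026) to $d$ inputs. With Theorem 1, it shows that the optimal worst-case size is $\Theta(d\log(1/\varepsilon))$ once $\varepsilon$ is small enough in terms of $d$.

By (b), the optimal size for a convex class and the guarantee $2\sqrt{\operatorname{opt}(S)}+\alpha$ is at least linear in $\operatorname{fat}(\mathcal F,4\alpha)$. By Theorem 1, it is at most nearly cubic in $\operatorname{fat}(\mathcal F,\alpha/13)$.

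## 6 Extension to Other Losses

Write $L_p(f,S)=m^{-1}\sum_i|f(x_i)-y_i|^p$, and let $\operatorname{opt}_p(S)$ be its infimum over $\mathcal F$.

**Corollary 14.** *Under the hypotheses of Theorem 1, for $1\le p<\infty$ there is a scheme with*
$$L_p(\hat f,S)^{1/p}\le(1+\varepsilon)\operatorname{opt}_p(S)^{1/p}+13\gamma.$$
*Its size is that of Theorem 2 with $M=O(d^3\ell^6+pd\ell^3)$.*

*Proof.* Repeat the proof of Theorem 1 with $L_p$ and $\beta=D^{-p}$. ∎

At $\gamma=0$, the code of Theorem 2 competes with its comparator under many losses at once. Suppose $\psi\ge0$ is nondecreasing and $\psi(ct)\le c^p\psi(t)$ for $c\ge1$. Then, for all nonnegative weights $\omega_i$,
$$\sum_i\omega_i\psi(|\hat f(x_i)-y_i|)\le(1+\varepsilon)^p\sum_i\omega_i\psi(r_i).$$
This covers the Huber and truncated squared losses.

## 7 Conclusion

Allowing a factor $1+\varepsilon$ makes agnostic regression compressible in size polynomial in the primal fat-shattering dimension. The size does not otherwise depend on the additive accuracy, the range of the data, or the sample length. For finite pseudo-dimension, the comparison holds for every residual.

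The dependence on $d$ is worse than the linear dependence of Zhang et al. (2026), and we do not know whether it is optimal. A linear bound at $\gamma=0$ would prove the binary sample compression conjecture. For $\gamma>0$, our uniform additive error is $\widetilde O(d^2)\gamma$. Whether polynomial size is possible with uniform error $O(\gamma)$ remains open. We also make no claim of computational efficiency.

## References

- S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
- N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- I. Attias, S. Hanneke, A. Kontorovich, and M. Sadigurschi. Agnostic sample compression schemes for regression. *ICML*, 2024.
- I. Attias, S. Hanneke, and A. Ramaswami. Sample compression scheme reductions. *ALT*, 2025.
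- R. Bourneuf, P. Charbit, and S. Thomassé. A dense neighborhood lemma: Applications of partial concept classes to domination and chromatic number. *FOCS*, 2025.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- M. Charikar, P. Ramakrishnan, and K. Wang. Approximately dominating sets in elections. Preprint, 2025.
- O. David, S. Moran, and A. Yehudayoff. On statistical learning via the lens of compression. arXiv:1610.03592, 2016.
- M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.
- P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
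- S. Hanneke, A. Kontorovich, and M. Sadigurschi. Sample compression for real-valued learners. *ALT*, 2019.
- S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.
- N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
- G. Zhang, Z. Yang, and X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.

## Appendix A. Order of the Proofs and External Inputs

Appendix B proves the two lemmas on tests, and Appendix C uses them to prove Proposition 8. Appendix D treats the remaining stages and Corollary 3. The lower bounds in Appendix E are independent of the rest.

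Besides minimax, linear programming duality, Hoeffding's inequality, and the Sauer–Shelah lemma, we use two published results.

**Disambiguation (Alon et al., 2021).** Suppose $V\subseteq\{0,1,*\}^n$ does not realize all binary patterns on any $d+1$ coordinates, where $d\ge1$. Then there is a set of $\exp(O(d\ln^2(en)))$ binary vectors such that each $v\in V$ agrees with one of them wherever $v\ne*$.

**The DKW inequality (Massart, 1990).** The empirical distribution function $F_k$ of $k$ independent draws from a distribution function $F$ satisfies $\Pr(\|F_k-F\|_\infty>t)\le2e^{-2kt^2}$. In particular, $\mathbb E\|F_k-F\|_\infty\le\sqrt{\pi/(2k)}$.

## Appendix B. From the Dimension to Sampling

### B.1 Proof of Lemma 6

We first record a consequence of the dimension bound.

$(*)$ *There are no $d+1$ pairs $(x_j,b_j)$ such that, for every $U\subseteq[d+1]$, some $h\in\mathcal H$ has $h(x_j)>b_j+\tau$ for $j\in U$ and $h(x_j)\le b_j$ for $j\notin U$.*

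Suppose there were. The $b_j$ are then finite. The inputs are distinct, since $x_j=x_k$ would force both $b_j<b_k$ and $b_k<b_j$. Choose one witness for each $U$. For a sufficiently small $\zeta>0$, each witness satisfies the open conditions
$$h(x_j)>b_j+2\gamma+3\zeta\quad(j\in U),\qquad h(x_j)<b_j+\zeta\quad(j\notin U).$$
Since $\mathcal F$ is dense in $\mathcal H$, members of $\mathcal F$ satisfy them too. The centers $b_j+\gamma+2\zeta$ then give $\operatorname{fat}(\mathcal F,\gamma+\zeta)>d$, a contradiction. The same argument applies to $-\mathcal H$.

Given tests $(x_j,a_j,b_j)$, label coordinate $j$ of $h$ by $0$ if $h(x_j)\le b_j$, by $1$ if $h(x_j)>b_j+\tau$, and by $*$ otherwise. By $(*)$, the disambiguation theorem applies to these vectors. It also applies to the corresponding vectors for the lower endpoints.

Take all unions of the support of an upper disambiguating vector with the support of a lower one. A failed test violates one widened endpoint, and a passed test violates neither original endpoint. These unions therefore have the required property. ∎

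### B.2 Proof of Lemma 7

Write $n=n(\xi)$ and draw an independent second sample of the same length. Suppose some $h$ violates the inequality on the first sample, and fix one such $h$. Then $p=P(h\text{ fails})>\xi$. When $n\xi\ge648$, Chebyshev's inequality shows that $h$ fails at least $\frac{17}{18}np$ tests of the second sample with probability at least $1/2$.

Apply Lemma 6 to all $2n$ tests. On the event just described, some member $U$ of the resulting family has $b$ elements in the first sample and $b'$ in the second, with
$$b'\ge\tfrac{17}{16}b+\tfrac12n\xi.$$
Hence $|U|\ge n\xi/2$ and $b'-b\ge|U|/33$.

Now fix the $2n$ tests and the family. Independently for each $j$, exchange the $j$th tests of the two samples with probability $1/2$. This preserves their joint law. For fixed $U$, the difference $b'-b$ is a sum of at most $|U|$ independent signs. By Hoeffding's inequality, it reaches $|U|/33$ with probability at most $\exp(-|U|/2178)$.

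The probability of a violation is therefore at most $2N(2n)\exp(-n\xi/4356)$. This is at most $0.01$ for a sufficiently large universal $C_1$. ∎

## Appendix C. Proof of Proposition 8

The argument follows Cai et al. (2026), with the changes described in Section 2.

*Step 1: a finite class and a score.* Identify two functions if they pass the same tests among $z^\theta$, for $z\in A$ and $0\le\theta\le K$. Let $\mathcal G$ be the finite set of least members of these equivalence classes. Move the mass of $\lambda$ to these representatives. Every cell used below is a union of equivalence classes, so its least member belongs to $\mathcal G$.

Let $q(h,z)$ be the fraction of $\theta\in\{0,\dots,K-1\}$ for which $h$ passes $z^\theta$. Passing $z$ gives $q(h,z)=1$, and $q(h,z)>0$ implies passing $z^K$. For fixed $h$ and $z$, there is at most one $\theta$ for which $h$ is undecided on $z^\theta$.

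*Step 2: the invariant.* We maintain a test sequence $W$, a distribution $\mu$ on $\mathcal G$, and a partition of $\mathcal G$. The *live* parts are the cells of $W$, restricted to $\mathcal G$. The other parts are *dead*. Initially $W$ is empty, $\mu=\lambda$, and there is one part.

After $t$ completed rounds, we require the following:

- $|W|=128Rt$, and $\mathbb E_\mu q(h,z)\ge\phi-t\delta$ for every $z\in A$.
- The dead parts have total mass at most $t\delta$.
- The entropy of the masses of the parts is at least $t/256$.

When tests are added, dead parts remain unchanged. Each live part splits into its new cells and at most one dead part, which holds its newly undecided functions. After $R$ rounds there would be at most $(R+1)N(128R^2)$ parts. By (1), fewer than $R$ rounds can be completed. It suffices to show that each round $t\le R$ either can be completed or proves the proposition.

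*Step 3: move mass within the parts.* Let $m_C$ be the current mass of part $C$, and let $\mathcal M$ be the polytope of distributions with these masses. Let $\mathcal K\subseteq\mathcal M$ be defined by
$$\mathbb E_\nu q(h,z)\ge\phi-t\delta\qquad(z\in A).$$
The current distribution satisfies each constraint with slack $\delta$.

On $\mathcal K\times\mathcal K$, define the bilinear payoff
$$\Pi(\nu,\nu')=\sum_{C:\,m_C>0}\frac1{m_C}\sum_{h,h'\in C}\nu(h)\nu'(h')\Big(\mathbf 1\{h'\prec h\}+\tfrac12\mathbf 1\{h'=h\}\Big).$$
Since $\Pi(\nu,\nu)=1/2$, minimax gives a new $\mu\in\mathcal K$ with $\Pi(\nu,\mu)\ge1/2$ for all $\nu\in\mathcal K$. For $h$ in a part $C$ of positive mass, put
$$u(h)=\mu(\{h':h'\prec h\}\mid C)+\tfrac12\mu(\{h\}\mid C).$$
Set $u=0$ elsewhere. Then $\Pi(\nu,\mu)=\mathbb E_\nu u$. Thus $\mu$ minimizes $\mathbb E_\nu u$ on $\mathcal K$, with value $1/2$.

By linear programming duality, there are multipliers $\omega_z\ge0$ such that $\mu$ minimizes
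$$\mathbb E_\nu u-\sum_z\omega_z\big(\mathbb E_\nu q(h,z)-\phi+t\delta\big)$$
over $\mathcal M$, again with value $1/2$. Substituting the old distribution and using $u\le1$ gives $\sum_z\omega_z\le1/(2\delta)$. Also, every $h$ in the support of $\mu$ minimizes $u-\sum_z\omega_zq(\cdot,z)$ within its part.

Let $P$ draw $z$ proportionally to $\omega_z$, draw $\theta$ uniformly from $\{0,\dots,K-1\}$, and return $z^\theta$. If all multipliers vanish, draw $z$ uniformly. For $h$ in the support of $\mu$ and any $h'$ in the same part, we obtain
$$P(h\text{ passes and }h'\text{ does not})\ge2\delta\,(u(h)-u(h')).\tag{2}$$
Every fixed function is undecided with $P$-probability at most $1/K$.

Call a support element of a live part *heavy* if it carries more than half of that part's mass, and *light* otherwise.

*Step 4: substantial light mass completes the round.* Suppose the light elements have total mass at least $1/32$. Fix a light $h$ in a part $C$. Lay out the conditional masses in $C$ as consecutive intervals in the order $\prec$. Their midpoints are the values of $u$.

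Consider the support elements $h'\in C$ with $|u(h')-u(h)|<1/8$. If $h$ is the only one, their conditional mass is at most $1/2$. Otherwise their intervals have total length at most twice the distance between the extreme midpoints, which is again at most $1/2$. So at least half of the conditional mass satisfies $|u(h')-u(h)|\ge1/8$.

Draw $n=128R=4/\delta$ tests from $P$. For each such distant $h'$, (2) shows that exactly one of $h,h'$ passes some drawn test with probability at least $1-e^{-1}$. If $h$ is also undecided on no drawn test, they enter different parts. They are therefore separated with probability at least $1-e^{-1}-n/K\ge1/2$.

Let
$$Y=\mathbb E_{h\sim\mu}\big[1-\mu(\text{new part of }h\mid\text{old part of }h)\big],$$
and let $Z$ be the newly dead mass. We have $\mathbb EY\ge\frac1{32}\cdot\frac14=2^{-7}$ and $\mathbb EZ\le n/K$. Since $K\ge2^{13}Rn$,
$$\mathbb E[Y-Z/\delta]\ge2^{-8}.$$
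Fix an outcome with $Y-Z/\delta\ge2^{-8}$. As $Y\le1$, it has $Z\le\delta$. The entropy increases by at least $Y\ge2^{-8}$, because $-\ln v\ge1-v$. This completes the round.

*Step 5: little light mass finishes the proof.* Suppose the light mass is less than $1/32$. Fix a heavy $h$. Every $h'\prec h$ in its part, whether or not it is in the support, has $u(h)-u(h')>1/4$. By (2),
$$P(h\text{ passes and }h'\text{ fails})\ge\delta/2-1/K\ge\delta/4.\tag{3}$$

Append $n(\delta/8)$ independent tests from $P$ to $W$. For the analysis only, replace each test that $h$ does not pass by a test with interval $[-\infty,\infty]$. Apply Lemma 7 to this modified distribution. By (3), with probability at least $0.99$, no earlier member of the part passes all the new tests that $h$ passes. With probability at least $1-2^{-13}$, the function $h$ is undecided on none of the new tests. When both events occur, $h\in\operatorname{Pool}(W)$.

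Averaging over $h$, we find an outcome in which the heavy elements outside the pool have mass at most $1/32$. The light mass and the previously dead mass are each at most $1/32$. Thus $\mu(\operatorname{Pool}(W))\ge29/32$. For every $z\in A$,
$$\mu\{h\in\operatorname{Pool}(W):h\text{ passes }z^K\}\ge\mathbb E_\mu q(h,z)-\tfrac3{32}\ge\phi-\tfrac18 .$$
Let $\nu$ be $\mu$ conditioned on the pool. Finally, $|W|\le128R^2+n(\delta/8)=w$. ∎

## Appendix D. The Candidate List, Location, and Rounding

### D.1 Proof of Lemma 9

Let $V(h,f)$ be the fraction of entries $(x,y)$ of $J$ with $|h(x)-y|\le|f(x)-y|$. Then $V(h,f)+V(f,h)\ge1$. For any finite nonempty $\mathcal G\subseteq\mathcal H$, minimax therefore gives a distribution $\lambda$ on $\mathcal G$ with
$$\mathbb E_{h\sim\lambda}V(h,f)\ge\tfrac12\qquad(f\in\mathcal G).$$

Draw $h_1,\dots,h_{60}$ independently from $\lambda$. For each entry of $J$, apply the DKW inequality to the residual at that entry, after identifying $[0,\infty]$ with $[0,1]$ by an increasing bijection. The expected uniform error is at most $\sqrt{\pi/120}<1/6$. Hence some draw has uniform error below $1/6$ on average over the entries. For that draw,
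$$\frac1{60}\sum_kV(h_k,f)\ge\frac13\qquad(f\in\mathcal G).$$

For fixed $f$, the set of tuples in $\mathcal H^{60}$ with $\max_kV(h_k,f)\ge1/3$ is closed, being a finite union of finite intersections of closed conditions. We have shown that these sets have the finite intersection property. Compactness gives a tuple in all of them. ∎

### D.2 Proof of Proposition 10

Call $h_{J,k}$ *elected* if all entries of $J$ come from $S$. There are finitely many elected functions, and each is specified by $s$ references and six bits.

Let $P$ be any distribution on $[m]$, and associate with $i$ the test $(x_i,y_i-r_i,y_i+r_i)$. Choose $s$ positions for which the conclusion of Lemma 7 holds with $\xi=1/20$. By Lemma 9, an elected function passes at least a third of their tests. Its failure probability under $P$ is at most $\frac98\cdot\frac23+\frac1{20}=\frac45$. Minimax gives a distribution $\lambda$ on elected functions with
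$$\lambda\{h:|h(x_i)-y_i|\le r_i+\tau\}\ge\tfrac15\qquad(i\in[m]).\tag{4}$$

Let $\rho_i$ be the largest value of $|h(x_i)-y_i|$ that does not exceed $r_i+\tau$, as $h$ ranges over the elected functions. It exists by (4). The test
$$z_i=(x_i,y_i-\rho_i,y_i+\rho_i)$$
is passed with $\lambda$-probability at least $1/5$. It is specified exactly by a reference to $(x_i,y_i)$ and the description of an elected function attaining $\rho_i$.

Apply Proposition 8 to these tests with $\phi=1/5$. Since $1/5>1/8$, at each position some member of $\operatorname{Pool}(W)$ has residual at most $\rho_i+K\tau\le r_i+(K+1)\tau$. Each test of $W$ costs $s+1$ references and $O(\ln K)$ bits.

Next, draw $T$ functions independently from $\lambda$. By (4), the expected fraction of positions at which all their residuals exceed $r_i+\tau$ is at most $(4/5)^T\le\beta/2$. Fix a draw attaining this bound. Let $\mathcal L$ consist of these functions and $\operatorname{Pool}(W)$. ∎

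### D.3 Proof of Proposition 11

*A separated grid.* If $\tau>0$, form $\Gamma'(x)$ by rounding every element of $\Gamma(x)$ both down and up to a multiple of $\tau$. If $\tau=0$, put $\Gamma'(x)=\Gamma(x)$. In both cases $|\Gamma'(x)|\le2G$, and distinct elements are at least $\tau$ apart.

Let $a_i'<f(x_i)\le b_i'$ be consecutive in $\Gamma'(x_i)\cup\{\pm\infty\}$, and put $z_i=(x_i,a_i',b_i')$. The comparator passes every $z_i$, and
$$[a_i',b_i']\subseteq[a_i-\tau,b_i+\tau].\tag{5}$$

*Control at every position.* Apply Proposition 8 to the point mass at $f$. It gives $W$ and a distribution $\nu$ on its pool under which every $z_i^K$ is passed with probability at least $7/8$.

We run the weighted majority algorithm (Littlestone and Warmuth, 1994) on this pool. Start with unit weights. While there is an $i$ for which the members not passing $z_i^K$ carry at least half of the weight, record $i$ and halve their weights.

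After $k$ updates, the total weight is at most $N(w)(3/4)^k$. A member drawn from $\nu$ has been halved at most $k/8$ times in expectation, so some weight is at least $2^{-k/8}$. Since $\ln(4/3)-\frac18\ln2>1/5$, the algorithm stops with $k\le5\ln N(w)$. At that point more than half of the weight passes each $z_i^K$. The pointwise lower weighted median $g_1$ therefore passes every $z_i^K$.

*Sharper control at most positions.* For a tuple of $s$ positions, take the least member of $\mathcal H$ passing their tests. It exists because $f$ passes them. By Lemma 7, every distribution on $[m]$ admits such a function with failure probability at most $1/20$. Minimax gives a mixture of these functions that fails each $z_i$ with probability at most $1/20$.

Draw $T$ functions from this mixture. By Hoeffding's inequality, at least half of them fail a given $z_i$ with probability at most $\exp(-2T(9/20)^2)\le\beta/2$. For some draw, their pointwise lower median $g_2$ therefore passes $z_i^1$ at all but $\beta m/2$ positions.

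Define
$$g=\operatorname{median}\{g_1-K\tau,\ g_2,\ g_1+K\tau\}.$$
This function passes every $z_i^{2K}$. It also satisfies
$$\min\{g_2,g_1+K\tau\}\le g\le\max\{g_2,g_1-K\tau\}.$$
Since $g_1(x_i)+K\tau\ge a_i'$ and $g_1(x_i)-K\tau\le b_i'$, it passes $z_i^1$ whenever $g_2$ does. With (5), this proves both accuracy claims.

*The description.* The decoder needs the widenings in $W$ and the tests at no more than $n$ referenced positions. For a referenced input $x_j$, write $\Gamma'(x_j)=\{t_{j,1}<t_{j,2}<\cdots\}$ and put
$$\iota_j(h)=\#\{k:t_{j,k}<h(x_j)\}.$$
The vector $\iota(f)$ determines all the required tests. We claim that $\mathcal H$ realizes at most $2^n(2nG+1)^d$ such vectors.

Fix the parity of every coordinate. The vector is determined by the answers to at most $2nG$ questions of the form $\iota_j(h)\le k$, where $0\le k<|\Gamma'(x_j)|$ has the prescribed parity. A positive answer means $h(x_j)\le t_{j,k+1}$. A negative answer means $\iota_j(h)\ge k+2$, and hence
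$$h(x_j)>t_{j,k+2}\ge t_{j,k+1}+\tau.$$
By $(*)$, no $d+1$ questions are shattered. The Sauer–Shelah lemma proves the claim.

The decoder knows the set of realized vectors. We transmit the lexicographic rank of $\iota(f)$ in that set, which gives the stated number of bits. ∎

### D.4 Proof of Proposition 12

Write $I=[y-\rho,y+\rho]$ and $\Phi=\Phi_\Lambda$. If $v,v'\le\min\Lambda$, then $\Phi(v')=\min\Lambda$. This number lies between $v$ and an element of $\Lambda\cap I$, so it belongs to $I$. The case $v,v'\ge\max\Lambda$ is symmetric.

Otherwise $v$ and $v'$ lie in a gap $[a,b]$ of length $\Delta$, with $|v-v'|\le\Delta/Q\le\eta\Delta/2$. The interval $I$ contains $a$ or $b$. By symmetry assume $a\in I$, so that $[a,v]\subseteq I$. Since $\Phi(v')\ge a$, it suffices to prove $\Phi(v')\le v+\varepsilon\rho$.

If $v'\le a+\eta\Delta$, then $\Phi(v')=a\le v$.

If $a+\eta\Delta<v'\le b-2\eta\Delta$, then $2\rho\ge v-a\ge\eta\Delta/2$. Hence
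$$\Phi(v')\le v'\le v+\frac\Delta Q\le v+\frac{4\rho}{\eta Q}\le v+\varepsilon\rho .$$

If $v'>b-2\eta\Delta$, then $v\ge b-3\eta\Delta$ and $2\rho\ge v-a\ge\Delta/2$. Hence
$$\Phi(v')\le b\le v+3\eta\Delta\le v+12\eta\rho=v+\varepsilon\rho.\qquad∎$$

### D.5 Proof of Corollary 3

Take $\gamma=\alpha/16$, so that $\tau=\alpha/8$, and choose a comparator attaining $\operatorname{opt}(S)$. Apply Proposition 11 with the fixed grid $\tau\mathbb Z\cap[-\tau,1+\tau]$ and with $\beta=1/(2K+2)$. Let $\hat f$ be $g$ clipped to $[0,1]$.

Each interval $[a_i,b_i]$ has length $\tau$. Thus $|\hat f(x_i)-f(x_i)|$ is always at most $(2K+2)\tau$, and it is at most $3\tau$ outside a $\beta$ fraction of positions. Its mean is at most $4\tau$. Squared loss is $2$-Lipschitz on $[0,1]$, so the excess loss is at most $8\tau=\alpha$. Here $n=O(d^2\ell^4)$ and $G=O(1/\alpha)$, which gives the stated size. ∎

## Appendix E. Proof of Theorem 13

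*Part (a).* Put $H=\max\{1,\alpha/\varepsilon\}$ and $q=\lfloor1/(2\sqrt\varepsilon)\rfloor\ge1$. For $v\in\{0,\dots,q\}^d$, form a sample by listing, for $j=1,\dots,d$, first $q-v_j$ copies of $(j,0)$ and then $v_j$ copies of $(j,H)$.

Here $\operatorname{opt}(S)\le H^2/4$, so the guarantee gives $\sqrt{L_2(\hat f,S)}\le\sqrt{\operatorname{opt}(S)}+\frac32\varepsilon H$. Therefore
$$\frac1d\sum_j\big(\hat f(j)-Hv_j/q\big)^2=L_2(\hat f,S)-\operatorname{opt}(S)\le4\varepsilon H^2.$$
Thus $v$ lies within Euclidean distance $\sqrt d$ of $c=q\hat f/H$. The number of integer points in this ball is at most
$$\sum_{v\in\mathbb Z^d}e^{d-\|v-c\|^2}\le\big(e(1+\sqrt\pi)\big)^d\le8^d.$$
At least $((q+1)/8)^d\ge(16\sqrt\varepsilon)^{-d}$ codes are needed.

A retained subsequence is determined by $2d$ multiplicities with sum at most $k$. There are consequently at most $\binom{k+2d}{2d}2^{k+1}\le2^{2k+2d+1}$ codes. Comparing the two counts proves (a).

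*Part (b).* Suppose $n\ge4$ points are $t$-shattered with center vector $c$, where $t>0$ and $t\ge4\alpha$. For any $\omega\in\mathbb R^n$, some witness has $\langle\omega,f-c\rangle\ge t\|\omega\|_1$. By separation, the convex hull of the witnesses contains the cube $c+[-t,t]^n$. Hence all $2^n$ samples with labels $c_j+t\sigma_j$ are realizable.

On each of them, $L_2(\hat f,S)\le t^2/16$. The sign of $\hat f(x_j)-c_j$ therefore differs from $\sigma_j$ at no more than $n/16$ positions. By the binary entropy bound, one code serves at most $2^{0.34n}$ samples.

If $k\le n/20$, the number of codes is at most
$$2^{k+1}\sum_{j\le k}\binom nj2^j\le2^{1+0.39n}.$$
Together they serve at most $2^{1+0.73n}<2^n$ samples, a contradiction. Thus $k>n/20$, which proves (b), including the case $\alpha=0$. ∎
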